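\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\w}{\mathbf w}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\ua}{\underline a}
\newcommand{\col}{\operatorname{col}}

\title{\bf About the dwell time and the connectivity needed to synchronize nonlinear agents by output coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns identical, globally Lipschitz agents of order $d$ in observability form, coupled through a constant gain on their relative outputs over a switching directed network. Casadei, Marconi and Isidori obtained synchronization when the disconnected intervals are bounded and the connected ones have a sufficiently large average dwell time $\tau$. We prove that every $\tau>0$ suffices. For $d\ge2$ the gain is of order $(\tau^{-1}\ln\tau^{-1})^d$ as $\tau\to0$, this order is optimal in the worst case, and a small guaranteed fraction of connected time cannot replace the dwell time. Connected topologies can even be absent, provided that finite sequences of topologies which we call relays recur with bounded gaps. When weights and durations may vary within intervals, this condition is also necessary for all such agents to be uniformly synchronizable by a constant gain.
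\end{abstract}

\section{Introduction}

Synchronization over a time-varying network is a competition between the instability of the agents and the connectivity of the graph. For integrators, connectivity in the average is enough \cite{Moreau}. For Lipschitz agents it is not \cite{Yang}, and the literature offers several remedies. The results on jointly connected graphs in \cite{Yang,Qin,WZF,CLH} limit the instability of the agents in terms of the network. Those in \cite{YGS,ZSS,VZ} allow arbitrarily short dwell times but keep the graph connected at all times. In \cite{KLS}, strongly connected graphs recurring for short periods yield any decay rate, for a linear observer whose coupling commutes with the dynamics. In \cite{Xu}, the followers of an unstable leader exchange full states and use reachability information to discard harmful links. For nonlinear agents that exchange one scalar output through a static gain, the closest work we know is that of Casadei, Marconi and Isidori \cite{CMI}, continued in \cite{CIM}. Proposition~2 of \cite{CMI} gives synchronization if the disconnected intervals are bounded and the average dwell time of the connected ones exceeds a threshold $\tau^\star$.

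Here we keep the agents and the controller structure of \cite{CMI} and determine what the network has to provide. We remove the threshold $\tau^\star$, and we replace connected topologies by \emph{relays}, which may consist of disconnected topologies only (Proposition~\ref{p1} and Corollary~\ref{cor}). The obstacle specific to output coupling is peaking: for $d\ge2$ a large gain can amplify the disagreement at every switch. We show that this amplification is only polynomial in the gain, and also that no constant gain avoids it for all agents. This identifies the optimal order of the gain and shows that some dwell time is needed (Proposition~\ref{p2}). Finally, relays are necessary when weights and durations are uncertain (Proposition~\ref{p3}). Both converse results cover every gain vector, whether or not it comes from a high-gain design.

Some ingredients are borrowed. The high-gain scaling is that of \cite{IMC,CMI}. Making the local loop minimum phase with relative degree one is a classical device, and a related design for time-varying networks is in \cite{DIMP}. Relays resemble the sequential connectivity of \cite{AB}, but a node can drop out of a relay by listening to an unsynchronized neighbour, an effect discussed in \cite{Xu}. For $d=2$, the obstruction in Proposition~\ref{p2}(b) is, up to duality, the one found by Chitour and Sigalotti \cite{CS} for persistently excited systems. Passing from norms to spectral radii by irreducibility is familiar from the theory of the joint spectral radius \cite{Wirth}.

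\section{Basic facts and problem statement}

A \emph{topology} is a directed graph without loops on $\V=\{1,\dots,N\}$, $N\ge2$. The edge $(k,j)$, drawn $j\to k$, carries information from $j$ to $k$. We use the following terms.
\begin{itemize}
\item Node $j$ \emph{reaches} $k$ if $j=k$ or there is a directed path from $j$ to $k$. A set reaches $k$ if one of its nodes does. The topology is \emph{connected} if some node reaches all nodes.
\item A set of nodes is \emph{closed} if no edge enters it from outside. A \emph{source} is a closed strongly connected component.
\end{itemize}
Sources are pairwise disjoint, every node is reached by a source, and a topology is connected exactly when it has one source. Given positive weights $a_{kj}$ on the edges, and $a_{kj}=0$ elsewhere, the Laplacian is
\[
L=\sum_{k,j}a_{kj}E_{kj},\qquad E_{kj}=\e_k(\e_k-\e_j)^T,
\]
where $\e_k$ is the $k$-th unit vector. The restriction of $-L$ to a source generates a Markov chain. Hence every source supports a probability row vector $\pi$ with $\pi L=0$.

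The agents and their controllers are
\begin{equation}\label{net}
\dot w_k=Sw_k+B\phi(w_k)+u_k,\qquad y_k=Cw_k,\qquad
u_k=K\sum_{j}a_{kj}(t)(y_j-y_k).
\end{equation}
Here $w_k,u_k,K\in\R^d$, $S$ is the upper shift matrix, $B=\col(0,\dots,0,1)$ and $C=(1,0,\dots,0)$. We write $|\cdot|$ for the maximum norm. For $\w=\col(w_1,\dots,w_N)$ and $Y\subset\V$, put
\[
|\w|_Y=\max_{k\in Y}|w_k|,\qquad [\w]_Y=\max_{k,l\in Y}|w_k-w_l|.
\]
Both are zero for $Y=\emptyset$, and the subscript is omitted for $Y=\V$. The goal is to drive the disagreement $[\w]$ to zero.

The $i$-th topology $\T_i$ is active on $[t_{i-1},t_i)$, where $t_0=0$ and $\Delta T_i=t_i-t_{i-1}\ge0$. In \cite{CMI} the topologies come from a finite family with fixed weights. The odd ones are connected, the even ones are disconnected and last at most $T_0$, and
\begin{equation}\label{adt}
\sum_{j=0}^{m}\Delta T_{i+2j}\ge\tau(m-n_0)\qquad\text{for all odd $i$ and all $m\ge0$},
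\end{equation}
with an integer $n_0\ge1$. We call this class of switching signals $\mathcal D(\tau,n_0,T_0)$.

We also use a more flexible description. Fix $0<\delta<T_0$ and $0<\ua<\bar a$. A \emph{schedule} is a sequence of topologies $\{\T_i\}_{i\ge1}$ in which some indices, occurring with bounded gaps, are marked as \emph{held}. A \emph{realization} of the schedule is a choice of
\begin{itemize}
\item durations $\Delta T_i\in[\delta,T_0]$ for held $i$, and $\Delta T_i\in[0,T_0]$ for the other $i$;
\item measurable weights, lying in $[\ua,\bar a]$ on the edges of the active topology and zero elsewhere.
\end{itemize}
We seek one vector $K$ that works for all realizations.

\section{Main assumptions}

The requirements on the agents are those of \cite{CMI}.

\begin{assumption}\label{a1}
There is $\bar\phi$ such that $|\phi(w)-\phi(w')|\le\bar\phi|w-w'|$ for all $w,w'$. The system $\dot w=Sw+B\phi(w)+u$ is input-to-state stable relative to a compact set $W$ that is invariant for $u=0$. That is, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$, the distance $\|w\|_W$ from $W$ obeys
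\[
\|w(t)\|_W\le\max\Big\{\beta(\|w(0)\|_W,t),\ \gamma\big(\sup_{[0,t]}|u|\big)\Big\}.
\]
\end{assumption}

The set to be stabilized is $\mathbf W=\{\w: w_1=\dots=w_N\in W\}$. Uniform stability means stability that is uniform in the initial time.

To state the requirement on the network, define the \emph{cores} of index $i$ as the sources of $\T_i$ if $i$ is held, and as the $N$ singletons otherwise. For $Y\subset\V$ let
\[
\Gamma_i(Y)=\{k\in\V:\ \text{every core of index $i$ that reaches $k$ in $\T_i$ is contained in $Y$}\}.
\]
Informally, if the agents in $Y$ agree when the $i$-th interval begins, those in $\Gamma_i(Y)$ nearly agree when it ends. A block of indices $p,\dots,q$ is a \emph{relay} if
\[
\Gamma_q\circ\dots\circ\Gamma_p(R)=\V\qquad\text{for some core $R$ of index $p$.}
\]

\begin{assumption}\label{a2}
There is an integer $n$ such that every block of $n$ consecutive indices contains a relay.
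\end{assumption}

A held connected topology is a relay of length one. For $N=3$, the periodic schedule of held topologies $1\leftrightarrow2$, $2\to3$, $3\to1$ has no connected member and no leader. It satisfies Assumption~\ref{a2}, because its first two members form a relay. If all links are bidirectional, then $\Gamma_i(Y)\subset Y$, so a relay must begin with a held connected topology. Thus the alternation of $1\leftrightarrow2$ and $2\leftrightarrow3$ is jointly connected but has no relay.

\section{Main Result}

Define $b=\col(b_1,\dots,b_{d-1})$ by $(x+4)^{d-1}=x^{d-1}+b_1x^{d-2}+\dots+b_{d-1}$, and take
\begin{equation}\label{gain}
K=D_gK_0,\qquad D_g=\operatorname{diag}(g,g^2,\dots,g^d),\qquad K_0=\kappa\col(1,b).
\end{equation}
The vector $K_0$ replaces the Riccati vector of \cite{CMI}. The number $\kappa$ depends only on $N,d,\ua,\bar a$ and is fixed in Lemma~\ref{l1}.

\begin{proposition}\label{p1}
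Let Assumptions~\ref{a1} and~\ref{a2} hold. There is $c_\star$, depending only on $N,d,\ua,\bar a,\bar\phi,T_0$, such that for
\[
g\ge g^\star:=c_\star\Big(1+\frac n\delta\Big)\Big(1+(d-1)\ln\Big(1+\frac n\delta\Big)\Big)
\]
the solutions of \eqref{net}, \eqref{gain} along every realization satisfy
\begin{equation}\label{exp}
[\w(t)]\le M\exp\Big(-\frac{g\delta}{4nT_0}(t-s)\Big)[\w(s)],\qquad t\ge s\ge0.
\end{equation}
The constant $M$ depends only on the parameters just listed and on $n,\delta,g$. Moreover, $\mathbf W$ is uniformly globally asymptotically stable.
\end{proposition}

The proof treats first a linear connected network, then a single interval, and finally a relay. In this section $c$ denotes constants, possibly different at each occurrence, with the same dependence as $c_\star$. For $g\ge1$ set $\zeta_k=g^dD_g^{-1}w_k$. Then $|w_k|\le|\zeta_k|\le g^{d-1}|w_k|$, the same holds for differences, and
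\begin{equation}\label{scaled}
\dot\zeta_k=gS\zeta_k+gK_0\sum_ja_{kj}(t)C(\zeta_j-\zeta_k)+B\phi(w_k).
\end{equation}

\begin{lemma}\label{l1}
There are $\kappa,c_0\ge1$, depending only on $N,d,\ua,\bar a$, with the following property. Let $\phi=0$ and $g\ge1$. Consider a network of at most $N$ nodes, connected at every time, whose weights are measurable with nonzero values in $[\ua,N\bar a]$. Then, for $t\ge s$,
\begin{equation}\label{lin}
[\zeta(t)]\le c_0e^{-2g(t-s)}[\zeta(s)],\qquad |\w(t)|\le c_0e^{t-s}|\zeta(s)|.
\end{equation}
\end{lemma}

\begin{proof}
We begin with the usual estimate for $\dot y=-L(t)y$ (cf.\ \cite{Moreau}). Its transition matrices are stochastic, so they do not increase $[y]$. By the Peano--Baker series for $N^2\bar aI-L(t)$, the transition matrix over a unit interval dominates $e^{-N^2\bar a}\big(I+\int(a_{kj}(t))\,dt\big)$ entrywise.

There are at most $m=N^{N-1}$ rooted spanning trees. In each unit interval select one that is present for a time at least $1/m$. Among $mN$ consecutive unit intervals some tree is selected $N$ times. In the transition matrix over these intervals, the column of its root therefore has all entries at least $\varepsilon_0=e^{-mN^3\bar a}\min\{1,\ua/m\}^N$. This matrix contracts $[y]$ by the factor $1-\varepsilon_0$. Thus $[y]$ decays exponentially, with a rate $\gamma_0>0$ and a prefactor that are uniform over our class of networks. The class is invariant under shifts and dilations of time, so for $\dot y=-\kappa L(t)y$ the rate is $\kappa\gamma_0$, with the same prefactor.

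By the same invariance, it suffices to prove the first inequality in \eqref{lin} for $g=1$ and $s=0$. For $d=1$ take $\kappa\gamma_0\ge2$. For $d\ge2$ write $\zeta_k=\col(y_k,\eta_k+by_k)$, and let $S',C'$ be the analogues of $S,C$ in dimension $d-1$. With $F=S'-bC'$, whose only eigenvalue is $-4$,
\[
\dot y_k=-\kappa(Ly)_k+C'(\eta_k+by_k),\qquad \dot\eta_k=F(\eta_k+by_k).
\]
Let $m_y$ and $m_\eta$ be the maxima of $e^{2t'}[y(t')]$ and $e^{2t'}[\eta(t')]$ over $t'\in[0,t]$. For $\kappa\gamma_0>2$, variation of constants gives
\[
m_\eta\le c_1\big([\eta(0)]+m_y\big),\qquad
m_y\le c_1[y(0)]+\frac{c_1}{\kappa\gamma_0-2}(m_y+m_\eta),
\]
with $c_1$ independent of $\kappa$ and $t$. Choosing $\kappa\gamma_0\ge2+2c_1(1+c_1)$ proves the first inequality.

For general $g\ge1$ it follows that $|u_k(t)|\le cg[\zeta(t)]\le cge^{-2g(t-s)}|\zeta(s)|$. Hence $\int_s^\infty|u_k|\le c|\zeta(s)|$. The second inequality now follows from $\dot w_k=Sw_k+u_k$ and $|e^{St}w|\le e^t|w|$.
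\end{proof}

The next lemma shows that the peaking on one interval, connected or not, is polynomial in $g$.

\begin{lemma}\label{l2}
Let $g\ge\max\{1,2c_0\bar\phi\}$ and $t_{i-1}\le s\le t\le t_i$. Let $\zeta$ be a solution of \eqref{scaled}, and let $\z$ be the difference of two solutions. With $\Lambda=cg^{d-1}\ge1$, the following hold.
\begin{itemize}
\item[(a)] If $R$ is a source of $\T_i$, then $[\zeta(t)]_R\le\Lambda e^{-g(t-s)}[\zeta(s)]_R$.
\item[(b)] If $X$ is closed in $\T_i$ and $Z$ is the union of the sources contained in $X$, then
\[
|\z(t)|_X\le\Lambda\big(|\z(s)|_Z+e^{-g(t-s)}|\z(s)|_X\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The agents of a source $R$ form an autonomous connected network, and their nonlinear terms differ by at most $\bar\phi[\zeta]_R$. Lemma~\ref{l1} and Gronwall's inequality give $[\zeta(t)]_R\le c_0e^{-(2g-c_0\bar\phi)(t-s)}[\zeta(s)]_R$, which proves (a).

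Let $\tilde\w$ be the difference $\z$ written in the original coordinates. The scaling leaves $B$ unchanged, so the second inequality in \eqref{lin} yields
\[
|\tilde\w(t)|_R\le c_0e^{t-s}|\z(s)|_R+c_0\bar\phi\int_s^te^{t-t'}|\tilde\w(t')|_R\,dt'.
\]
Therefore $|\tilde\w(t)|_R\le c_0e^{(1+c_0\bar\phi)T_0}|\z(s)|_R$. Applying this to every source in $Z$, we get
\begin{equation}\label{src}
|\z(t)|_Z\le cg^{d-1}|\z(s)|_Z.
\end{equation}

Since $X$ is closed, every node of $X'=X\setminus Z$ is reached from $Z$ within $X$. In the equations for $z_k$, $k\in X'$, regard the nonlinear terms and the $z_j$, $j\in Z$, as inputs. The unforced system is the linear network obtained by merging $Z$ into one node resting at the origin. This network is connected and has nonzero weights in $[\ua,N\bar a]$. Its disagreement lies between $|\z|_{X'}$ and $2|\z|_{X'}$. By Lemma~\ref{l1},
\[
|\z(t)|_{X'}\le2c_0e^{-2g(t-s)}|\z(s)|_{X'}
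+2c_0\int_s^te^{-2g(t-t')}\big(\bar\phi|\z(t')|_{X'}+cg|\z(t')|_Z\big)dt'.
\]
Gronwall's inequality gives $|\z(t)|_{X'}\le2c_0e^{-g(t-s)}|\z(s)|_{X'}+c\max_{[s,t]}|\z|_Z$. Together with \eqref{src}, this proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
Within any one interval,
\begin{equation}\label{rough}
|\z(t)|\le2\Lambda|\z(s)|,\qquad[\zeta(t)]\le4\Lambda[\zeta(s)].
\end{equation}
The first bound is Lemma~\ref{l2}(b) with $X=\V$. The second follows by comparing $\zeta$ with the synchronous solution whose components all equal $\zeta_1(s)$ at time $s$.

Put $\varepsilon=e^{-g\delta/2}$. The set $\Gamma_i(Y)$ is closed in $\T_i$, because a core that reaches $j$ reaches every node that $j$ reaches. If $i$ is held, every source contained in $\Gamma_i(Y)$ lies in $Y$. If $i$ is not held, then $\Gamma_i(Y)\subset Y$. In both cases, Lemma~\ref{l2}(b) and \eqref{rough} give, for $t_{i-1}\le s\le(t_{i-1}+t_i)/2$,
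\begin{equation}\label{step}
|\z(t_i)|_{\Gamma_i(Y)}+\varepsilon|\z(t_i)|\le4\Lambda\big(|\z(s)|_Y+\varepsilon|\z(s)|\big).
\end{equation}

Let $p,\dots,q$ be a relay starting from the core $R$, and let $s=(t_{p-1}+t_p)/2$. Then $[\zeta(s)]_R\le\Lambda\varepsilon[\zeta(t_{p-1})]$. This is Lemma~\ref{l2}(a) if $p$ is held, and otherwise $R$ is a singleton. Fix $k\in R$, and let $\z$ be the difference between $\zeta$ and the synchronous solution through $\zeta_k(s)$. We have
\[
|\z(s)|_R+\varepsilon|\z(s)|\le5\Lambda\varepsilon[\zeta(t_{p-1})].
\]
Applying \eqref{step} along the relay, which ends with the set $\V$, gives
\[
[\zeta(t_q)]\le2|\z(t_q)|\le10\Lambda(4\Lambda)^{q-p+1}\varepsilon\,[\zeta(t_{p-1})].
\]

By Assumption~\ref{a2} and \eqref{rough}, any $n$ consecutive intervals multiply $[\zeta]$ by at most $10\Lambda(4\Lambda)^ne^{-g\delta/2}$. This factor is at most $e^{-g\delta/4}$ as soon as
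\[
g\ge c\,\frac n\delta\big(1+(d-1)\ln g\big).
\]
For $c_\star$ large enough, this inequality and the hypothesis of Lemma~\ref{l2} hold for all $g\ge g^\star$. Any time interval $[s,t]$ splits into at least $(t-s)/(nT_0)-3$ blocks of $n$ intervals and at most $n+1$ further pieces, each covered by \eqref{rough}. This proves \eqref{exp} with $M=g^{d-1}(4\Lambda)^{n+1}e^{3g\delta/4}$.

Finally, $|u_1|\le N\bar a|K|[\w]$ decays exponentially. Applying the estimate in Assumption~\ref{a1} on the two halves of $[s,t]$ bounds $\|w_1(t)\|_W$ by a $\mathcal{KL}$ function of $\|w_1(s)\|_W+[\w(s)]$ and $t-s$. Since $\|w_1\|_W+[\w]$ is equivalent to the distance from $\mathbf W$, the last assertion follows.
\end{proof}

We now return to the setting of \cite{CMI}. For $0<\tau\le1$ define
\[
G(\tau)=\frac1\tau\Big(1+(d-1)\ln\frac1\tau\Big).
\]

\begin{corollary}\label{cor}
Let Assumption~\ref{a1} hold, and fix a finite family of weighted topologies, $n_0$ and $T_0$. For every $\tau>0$ there is a gain \eqref{gain} that makes $\mathbf W$ uniformly globally asymptotically stable for all signals in $\mathcal D(\tau,n_0,T_0)$. It can be chosen with $|K|=O(G(\tau)^d)$ as $\tau\to0$. The same holds if, inside each odd interval, the network switches among the connected topologies in an arbitrary measurable way.
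\end{corollary}

\begin{proof}
Choose $\ua<\bar a$ enclosing the nonzero weights, and let $\delta=\min\{\tau/(n_0+2),T_0/2\}$. Cut every connected interval longer than $T_0$ into pieces with lengths in $[T_0/2,T_0]$. Mark as held the connected intervals of length at least $\delta$. Each of them is a relay. By \eqref{adt} with $m=n_0+1$, among any $n_0+2$ consecutive odd intervals of the original signal, one has length at least $\delta$. So Assumption~\ref{a2} holds with $n=2n_0+4$, and Proposition~\ref{p1} applies with $g^\star=O(G(\tau))$.

For the last assertion, label the odd intervals by the complete graph, whose only nonempty closed set is $\V$. The proof of Lemma~\ref{l2} for $R=X=Z=\V$ relies only on Lemma~\ref{l1}, which allows such switching.
\end{proof}

\section{Converse Results}

The first converse concerns the dwell time.

\begin{proposition}\label{p2}
Fix $d,n_0,T_0$, and let the network switch between the topology without edges and any one connected weighted topology. There is a smooth $\phi$ satisfying Assumption~\ref{a1} for which the following hold.
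\begin{itemize}
\item[(a)] There is $c'>0$ such that, for all sufficiently small $\tau$, every $K\in\R^d$ that makes $\mathbf W$ stable for all signals in $\mathcal D(\tau,n_0,T_0)$ satisfies $|K|\ge c'G(\tau)^d$.
\item[(b)] Let $d\ge2$. There is $\vartheta>0$, depending only on $d$, such that for every $K\in\R^d$ the set $\mathbf W$ is unstable for some periodic signal that has period at most $T_0$ and is connected during at least a fraction $\vartheta$ of the period.
\end{itemize}
\end{proposition}

The second concerns the topologies.

\begin{proposition}\label{p3}
Fix $d$ and a schedule that violates Assumption~\ref{a2}. There is a smooth $\phi$ satisfying Assumption~\ref{a1} such that, for every $K\in\R^d$, the set $\mathbf W$ is not uniformly stable along some realization. If the schedule contains no relay at all, $\mathbf W$ is unstable along some realization.
\end{proposition}

Propositions~\ref{p1} and~\ref{p3} together give an exact condition, in each dimension $d$ and for all $0<\delta<T_0$ and $0<\ua<\bar a$. \emph{A schedule satisfies Assumption~\ref{a2} if and only if every agent satisfying Assumption~\ref{a1} admits a gain that makes $\mathbf W$ uniformly globally asymptotically stable along all realizations.}

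Both proofs use one test agent. Let $A=S+B\theta^T$ be the companion matrix of $(x-1)^d$, and consider the linear network
\begin{equation}\label{linnet}
\dot\w=\big(I\otimes A-L(t)\otimes KC\big)\w.
\end{equation}

\begin{lemma}\label{l3}
There is a smooth $\phi$ satisfying Assumption~\ref{a1} with the following property, for any $K$ and any bounded weights. If the ratios $[\w(t)]/[\w(s)]$, $t\ge s$, are unbounded over the solutions of \eqref{linnet}, then $\mathbf W$ is not uniformly stable for \eqref{net}. If they are unbounded with $s=0$, then $\mathbf W$ is unstable.
\end{lemma}

\begin{proof}
Let $A'$ be the companion matrix of $(x+1)^d$. Choose a smooth $\phi$ such that $f(w)=Sw+B\phi(w)$ equals $Aw$ for $|w|\le1$ and $A'w$ for $|w|\ge2$. It is globally Lipschitz. Let $A'^TP+PA'=-I$, and let $\Omega=\{w^TPw\le\rho\}$ contain the ball $|w|\le2$. This ellipsoid absorbs bounded sets, so $\dot w=f(w)$ has a compact, invariant, globally asymptotically stable set $W\subset\Omega$.

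By the converse Lyapunov theorem \cite{LSW}, there is a smooth proper $V_1$, positive definite relative to $W$, with $\nabla V_1\cdot f<0$ outside $W$. Put
\[
V=\chi(V_1)+\max\{w^TPw-\rho,0\}^2,
\]
where $\chi$ is smooth, nondecreasing and eventually constant, with $\chi(0)=0$ and $\chi'>0$ on $V_1(\Omega)$. The ratio $-\nabla V\cdot f/|\nabla V|$ is continuous and positive outside $W$, and it tends to infinity with $|w|$. Hence $V$ decreases whenever $|u|$ is below a suitable $\mathcal K_\infty$ function of $\|w\|_W$. This gives Assumption~\ref{a1}. Points near the origin lie on solutions that are bounded in negative time, so $W$ contains a ball $|w|\le r_0$ with $0<r_0\le1$.

Take a solution of \eqref{linnet} with $[\w(t)]\ge\Theta[\w(s)]>0$. Decreasing $t$ if necessary, assume that $[\w]$ attains its maximum over $[s,t]$ at $t$. Subtract from all agents the same solution of $\dot w=Aw$, chosen so that $w_1(t)=0$. Integrating $\dot w_1=Aw_1+u_1$ backwards, and using that $-A$ is Hurwitz, gives $|\w|\le c_K[\w(t)]$ on $[s,t]$. Here $c_K$ is independent of $s,t$ and the solution.

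Rescale the solution so that $[\w(t)]=r_0/c_K$. It then solves \eqref{net} on $[s,t]$, and $w_1(s)\in W$. Its distance from $\mathbf W$ is at most $r_0/(c_K\Theta)$ at time $s$ and at least $r_0/(2c_K)$ at time $t$. Let $\Theta\to\infty$.
\end{proof}

Replacing $\phi(w)$ by $\lambda^{d+1}\phi(D_\lambda^{-1}w)$ preserves Assumption~\ref{a1}. In the coordinates $D_\lambda^{-1}w$ and the time $\lambda t$, this amounts to keeping $\phi$, multiplying all durations by $\lambda$, and replacing $K$ by $D_\lambda^{-1}K$. We may therefore \emph{dilate time} by any large factor that does not depend on $K$.

Call a finite sum $\sum_jp_j\Phi_j$, with complex coefficients, a \emph{combination} of the matrices $\Phi_j$ with \emph{cost} $\sum_j|p_j|$. Costs are subadditive under sums and submultiplicative under products.

\begin{lemma}\label{l4}
Let $H$ be a complex $m\times m$ matrix with spectral radius at most $\rho$, where $\rho\ge1$. Then $H$ is a combination of the matrices $e^{jH/(4\rho)}$, $0\le j<m$, with cost bounded in terms of $m$ and $\rho$ only.
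\end{lemma}

\begin{proof}
The eigenvalues of $Q=e^{H/(4\rho)}$ lie in the disc $|x-1|\le1/2$. We have $H=4\rho\log Q=4\rho\,p(Q)$, where $p$ is the Hermite interpolant, of degree less than $m$, of the principal logarithm at these eigenvalues. By the Hermite--Genocchi formula, its divided differences of order $j$ are at most $\max|\log^{(j)}|/j!$, the maximum being over the disc. Newton's form then bounds the coefficients of $p$ in terms of $m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
Here constants $c$ depend only on $d$. Let $\mu\ne0$ be an eigenvalue of the Laplacian of the connected topology. A corresponding eigenvector is not constant, and along it \eqref{linnet} reduces to
\begin{equation}\label{mode}
\dot z=(A-a(t)\mu KC)z,\qquad z\in\mathbb C^d,\quad a(t)\in\{0,1\}.
\end{equation}
An unbounded solution of \eqref{mode} makes $\mathbf W$ unstable, by Lemma~\ref{l3} applied to a real or imaginary part. Let $\xi_1,\dots,\xi_d$ be the eigenvalues of $A-\mu KC$. If one has positive real part, the permanently connected signal is destabilizing, and there is nothing more to prove. So assume $\operatorname{Re}\xi_j\le0$ for all $j$, and set
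\[
r=\max\{1,\min_j|\xi_j|\},\qquad\epsilon=1/r,\qquad\Pi=\prod_j(1+|\xi_j|/r).
\]
Note that $|1-\xi_j|\ge\max\{1,|\xi_j|\}\ge\max\{r,|\xi_j|\}$.

In the coordinates $D_r^{-1}z$ and the time $rt$, system \eqref{mode} switches between the companion matrix $A_\epsilon$ of $(x-\epsilon)^d$ and
\[
H=A_\epsilon-\Pi\hat KC,\qquad\hat K=\mu D_r^{-1}K/\Pi.
\]
The characteristic polynomial of $H$ is
\begin{equation}\label{char}
\prod_j(x-\xi_j/r)=(x-\epsilon)^d+\Pi\,C\operatorname{adj}(xI-A_\epsilon)\hat K,
\end{equation}
and its coefficients have modulus at most $\Pi$. Divide \eqref{char} by $(x-\epsilon)^d$ and expand at infinity. For $1\le m\le d$, the coefficient of $x^{-m}$ is $\Pi CA_\epsilon^{m-1}\hat K=\Pi\hat K_m$. Thus $|\hat K|\le c$. Evaluating \eqref{char} at $x=\epsilon$ gives
\[
|C\operatorname{adj}(\epsilon I-A_\epsilon)\hat K|=\prod_j\frac{|1-\xi_j|}{r+|\xi_j|}\ge2^{-d}.
\]

These two bounds, with $\epsilon\in[0,1]$, define a compact set of triples $(A_\epsilon,\hat K,C)$. None has a pole--zero cancellation, so each is controllable and observable. Hence the matrices $A_\epsilon^i\hat KCA_\epsilon^j$, $0\le i,j<d$, form a basis of $\mathbb C^{d\times d}$, and by compactness the matrices of norm one have coordinates bounded by $c$. Apply Lemma~\ref{l4} to the bounded matrices $A_\epsilon$ and $H/\Pi$, and use $\hat KC=A_\epsilon/\Pi-H/\Pi$ and $\Pi\ge1$. We obtain a constant $c_2$, depending only on $d$, such that every matrix of spectral norm one is a combination, of cost at most $c_2$, of transition matrices
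\begin{equation}\label{word}
\Phi=e^{s_1A_\epsilon}e^{s_2H}e^{s_3A_\epsilon},\qquad s_j\ge0,\quad s_1+s_2+s_3\le c_2.
\end{equation}

Given $\sigma,T>0$, let $M_1=e^{r\sigma H}$ and $M_2=e^{rTA_\epsilon}$. In the spectral norm,
\[
\|M_1\|\ge\max_j|e^{\sigma\xi_j}|\ge e^{-r\sigma},\qquad
\|M_2\|\ge CM_2B=\frac{(rT)^{d-1}}{(d-1)!}e^T.
\]
Using singular vectors, choose rank-one matrices $J_1,J_2$ of norm one with $\operatorname{tr}(J_1M_1J_2M_2)=\|M_1\|\|M_2\|$. Expanding $J_1$ and $J_2$, we find $\Phi_1,\Phi_2$ of the form \eqref{word} with $|\operatorname{tr}(\Phi_1M_1\Phi_2M_2)|\ge\|M_1\|\|M_2\|/c_2^2$. The spectral radius of this product is therefore at least
\begin{equation}\label{floq}
c_3^{-1}(rT)^{d-1}e^{T-r\sigma},\qquad c_3=d!\,c_2^2.
\end{equation}
The product is the monodromy matrix of a periodic signal. In the time of \eqref{mode}, each period has one connected interval of length $\sigma$ and two further connected intervals, possibly of zero length. The part of the period outside the interval of length $\sigma$ lasts at most $T+2c_2/r$.

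For (a), take $\sigma=3\tau$ and $T=T_0/2$. After a dilation of time we may assume $T_0\ge4c_2$ and $T^{d-1}e^T\ge e\,c_3$. Any $m+1$ consecutive connected intervals have total length at least $3\tau\lfloor(m+1)/3\rfloor\ge\tau(m-1)$. So the signal, started at a connected interval, belongs to $\mathcal D(\tau,n_0,T_0)$. Stability forces \eqref{floq} to be at most one, whence
\[
3r\tau\ge1+(d-1)\ln r.
\]
This gives first $r\ge1/(3\tau)$, and then $r\ge G(\tau)/6$ for $\tau\le1/9$. On the other hand,
\[
r^d\le\prod_j|1-\xi_j|=|\mu\,C\operatorname{adj}(I-A)K|\le c|\mu||K|.
\]
Undoing the dilation changes only the constant $c'$ and the range of small $\tau$.

For (b), use $d\ge2$ to fix $T_1$ with $T_1^{d-1}>e\,c_3$. Take $\sigma=1/r$ and $T=T_1/r$. Then \eqref{floq} exceeds one. The period is at most $(1+T_1+2c_2)/r$, so the connected fraction is at least $\vartheta=1/(1+T_1+2c_2)$. After a dilation of time we have $T_0\ge1/\vartheta$, and the period is at most $T_0$. One dilation serves both parts.
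\end{proof}

\begin{proof}[Proof of Proposition~\ref{p3}]
Here constants $c\ge1$ depend only on $N,d,\ua,\bar a$. In particular they do not depend on $K,\delta,T_0$.

Let $P>0$ solve $A^TP+PA=I$. There is $\kappa_0\in(0,1]$, with the same dependence as $c$, such that for $|K|\le\kappa_0$ the function $\sum_k(w_k-w_1)^TP(w_k-w_1)$ grows exponentially along \eqref{linnet}, for every realization. Lemma~\ref{l3} settles this case. From now on $|K|>\kappa_0$.

\smallskip
\emph{Step 1: two disjoint chains of cores.}
Let $p,\dots,q$ be a block containing no relay. Form a layered graph whose vertices in layer $i$ are the cores of index $i$. Join $R$ in layer $i$ to $R'$ in layer $i+1$ if $R$ reaches a node of $R'$ in $\T_i$. Every vertex outside layer $p$ has a predecessor.

No single vertex meets all paths from layer $p$ to layer $q$. Indeed, let $R$ be in layer $m$, and put $Y_{m-1}=R$ and $Y_i=\Gamma_i(Y_{i-1})$ for $i\ge m$. Since $Y_q\ne\V$, some core $R_q$ of index $q$ is not contained in $Y_{q-1}$. If $i>m$ and $R_i\not\subset Y_{i-1}$, a node of $R_i\setminus Y_{i-1}$ is reached in $\T_{i-1}$ by a core $R_{i-1}\not\subset Y_{i-2}$. We arrive at $R_m\ne R$, and any continuation back to layer $p$ gives a path avoiding the chosen vertex.

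By Menger's theorem, the largest number of vertex-disjoint paths between two sets equals the smallest size of a vertex set meeting all such paths. So there are two disjoint paths $(R_i)$ and $(R'_i)$. Choose nodes $k_i\ne l_i$, for $p-1\le i\le q$, such that
\[
k_{i-1}\in R_i,\qquad l_{i-1}\in R'_i,\qquad R_i\text{ reaches }k_i\text{ and }R'_i\text{ reaches }l_i\text{ in }\T_i.
\]
At the last index one can take $k_q=k_{q-1}$ and $l_q=l_{q-1}$. Put $v_i=(\e_{k_i}-\e_{l_i})^T$.

\smallskip
\emph{Step 2: combinations whose cost does not depend on $K$.}
Fix a topology. Consider the transition matrices of \eqref{linnet} on this topology, with piecewise constant weights in $\{\ua,\bar a\}$ and durations at most $c$. Call a matrix \emph{cheap} if it is a combination of these with cost at most $c$. The identity is cheap, and so are sums and products of boundedly many cheap matrices.

For constant weights let $H=I\otimes A-L\otimes KC$, and set
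\[
h=\max\{1,|K_1|,|K_2|^{1/2},\dots,|K_d|^{1/d}\}.
\]
Conjugation by $I\otimes D_h$ turns $H/h$ into $I\otimes A_{1/h}-L\otimes D_h^{-1}KC$, where $A_{1/h}$ is the companion matrix of $(x-1/h)^d$. The entries of this matrix are bounded by $c$, so $H/h$ is cheap by Lemma~\ref{l4}. Changing one weight from $\ua$ to $\bar a$ and subtracting shows that $E_{kj}\otimes KC/h$ is cheap for every edge $(k,j)$. Consequently $I\otimes A/h$ is cheap too.

Choose $m$ with $|K_m|\ge\kappa_0h^m$, and let
\[
Q=\frac{A^{m-1}KC}{K_m}=\frac{h^m}{K_m}\Big(\frac Ah\Big)^{m-1}\frac{KC}h.
\]
Then $E_{kj}\otimes Q$ is cheap. Since $CA^{m-1}K=K_m$, we have $CQ=C$. Thus, for every row $v$,
\begin{equation}\label{copy}
(v\otimes C)(E_{kj}\otimes Q)=(vE_{kj})\otimes C.
\end{equation}

Let $\mathcal U(v)$ be the smallest space of rows that contains $v$ and is invariant under right multiplication by the $E_{kj}$ of the topology. The identity $vE_{kj}=(v\e_k)(\e_k-\e_j)^T$, used repeatedly along a path, shows that
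\begin{equation}\label{span}
(\e_k-\e_j)^T\in\mathcal U(v)\qquad\text{whenever $v\e_k\ne0$ and $j$ reaches $k$.}
\end{equation}
Each $v'\in\mathcal U(v)$ equals $v$ times a polynomial in the $E_{kj}$ that does not involve $K$. Only finitely many topologies and pairs $(v,v')$ occur below. For these, \eqref{copy} provides a cheap matrix $M$ with $(v\otimes C)M=v'\otimes C$.

\smallskip
\emph{Step 3: one interval.}
Work on $\T_i$. Every node of $R_i$ reaches $k_i$, and every node of $R'_i$ reaches $l_i$. By \eqref{span}, $\mathcal U(v_i)$ contains $(\e_k-\e_l)^T$ for all $k\in R_i$ and $l\in R'_i$. In particular it contains $v_{i-1}$. If $i$ is not held, we take a cheap $M_i$ with
\begin{equation}\label{back}
(v_i\otimes C)M_i=v_{i-1}\otimes C.
\end{equation}

Now let $i$ be held, so that $R_i$ and $R'_i$ are distinct sources. Let $L$ and $H$ correspond to all weights equal to $\ua$. Let $\pi,\pi'$ be probability rows supported in $R_i,R'_i$ with $\pi L=\pi'L=0$, and put $\bar v=\pi-\pi'$. By convexity $\bar v\in\mathcal U(v_i)$. By \eqref{span},
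\[
v_{i-1}=\bar v-\sum_k\pi_k(\e_k-\e_{k_{i-1}})^T+\sum_l\pi'_l(\e_l-\e_{l_{i-1}})^T\in\mathcal U(\bar v).
\]
So there are cheap $M',M''$ with $(v_i\otimes C)M'=\bar v\otimes C$ and $(\bar v\otimes C)M''=v_{i-1}\otimes C$.

The matrix $e^{-t}e^{At}$ is a polynomial in $t$ of degree less than $d$. Lagrange extrapolation from $t=\delta,\dots,\delta+d-1$ to $t=0$ gives
\[
I=\sum_{j=0}^{d-1}p_je^{(\delta+j)A},\qquad\sum_j|p_j|\le d(\delta+d)^{d-1}e^{-\delta}.
\]
Since $\bar vL=0$, we have $(\bar v\otimes C)e^{tH}=\bar v\otimes Ce^{tA}$. Therefore \eqref{back} holds with
\[
M_i=M'\Big(\sum_jp_je^{(\delta+j)H}\Big)M''.
\]

In summary, there is a constant $c_4\ge1$, with the same dependence as $c$, for which the following holds. If $i$ is not held, $M_i$ has cost at most $c_4$ and involves durations in $[0,c_4]$. If $i$ is held, it has cost at most $c_4(\delta+d)^{d-1}e^{-\delta}$ and involves durations in $[\delta,\delta+c_4]$.

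\smallskip
\emph{Step 4: a destabilizing realization.}
Let $n_1$ be such that any $n_1$ consecutive indices include a held one. Dilate time, independently of $K$, until
\[
T_0-\delta\ge c_4,\qquad c_4(\delta+d)^{d-1}e^{-\delta}\le\tfrac12c_4^{-n_1}.
\]
Every transition matrix in $M_i$ now corresponds to an admissible choice of duration and weights for the $i$-th interval. By \eqref{back} and the triangle inequality, for any state $\w(t_{i-1})$ one of these choices gives
\[
|(v_i\otimes C)\w(t_i)|\ge\frac{|(v_{i-1}\otimes C)\w(t_{i-1})|}{\text{cost of }M_i}.
\]
Start from a state with $[\w(t_{p-1})]=|(v_{p-1}\otimes C)\w(t_{p-1})|=1$, and make such a choice at each index. The monitored output difference at least doubles over any $n_1$ consecutive intervals. Hence
\[
[\w(t_q)]\ge c_4^{-n_1}\,2^{\lfloor(q-p+1)/n_1\rfloor}.
\]

Since Assumption~\ref{a2} fails, there are pairwise disjoint blocks without relays whose lengths tend to infinity. Use the construction on each of them and complete the realization arbitrarily. By Lemma~\ref{l3}, $\mathbf W$ is not uniformly stable. If there is no relay at all, Step~1 and K\"onig's lemma give two infinite disjoint paths starting in layer~$1$. The construction then yields one solution of \eqref{linnet} with unbounded disagreement, and $\mathbf W$ is unstable.
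\end{proof}

\section{Conclusions}

For Lipschitz agents in observability form under static output coupling, with bounded disconnected intervals, any positive average dwell time permits synchronization. For $d\ge2$, the worst-case size of the required gain is of order $(\tau^{-1}\ln\tau^{-1})^d$, and a small guaranteed fraction of connected time is no substitute for a dwell time. Recurrent relays can replace connected topologies, and they are the exact condition for uniformly synchronizing all such agents when weights and durations are uncertain.

The converse results concern a constant gain common to all agents, and Proposition~\ref{p3} uses the freedom to vary weights and durations. They make no claim about dynamic or nonlinear couplings, or about a single prescribed switching signal.

\end{document}
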